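\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\resp}{\mathsf{S}}
\newcommand{\dotp}[2]{\left\langle #1,#2\right\rangle}

\title{Fast Convergence of Strategies in\\ Simultaneous First-Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how close efficient learning can come to equilibrium in simultaneous first-price auctions where each bidder bids on one item. Priors are independent across bidders and otherwise arbitrary. The answer depends on the largest probability $\delta$ that a given bidder wants a given item. Under an uncoupled variant of Optimistic Hedge, the strategies themselves converge geometrically in every market. After $\tilde O(L/\eps)$ rounds, where $L$ bounds the expected number of bidders who want an item, every type earns an $e^{-\delta}$ fraction of its best-response utility, and welfare is a $(1-e^{-\delta})/\delta$ fraction of that of the best strategy profile, both up to $\eps$ per bidder. The same welfare ratio holds on average for all no-regret dynamics, for which it is tight, and it exceeds $1-1/e$ whenever $\delta<1$. The equilibrium error $O(\delta)$ is optimal up to a constant: finding a $c\delta$-equilibrium is PPAD-hard, with continuous bids and under any tie-breaking rule. Syrgkanis et al.~\cite{SALS} simulated a complete-information instance of this auction and asked when the strategies of optimistic learners converge.
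\end{abstract}

\section{Introduction}

When learning algorithms bid against each other in many auctions at once, do their bids ever settle? If they do, is the resting point an equilibrium, and are the goods well allocated? The two concerns are distinct. A market can be reasonably efficient on average while its prices cycle forever.

Averages are by now well understood. Building on Rakhlin and Sridharan~\cite{RS}, Syrgkanis, Agarwal, Luo and Schapire~\cite{SALS} showed that learners with a recency bias approach the welfare guarantee of a smooth game~\cite{Rough} at rate $O(1/T)$. Individual regret has since been reduced to a polylogarithm~\cite{DFG} and then to a constant~\cite{LFO}. For simultaneous first-price auctions with unit-demand bidders, the welfare guarantee is $1-1/e$~\cite{ST,HST}.

These results do not say whether the bids settle. Syrgkanis et al.\ simulated a market in which each bidder selects one item and bids on it. They found that Hedge cycled while Optimistic Hedge was far steadier, and they asked for a theory of such convergence. Existing theory concerns bidders whose type is a single number. Even with one item, the usual monotonicity and Minty conditions fail~\cite{BLOPW}. Bichler, Hierhager and H\"ohener~\cite{BHH} recently proved last-iterate convergence of symmetric gradient play in several first-price formats; see also~\cite{AZL,BDB}. We know of no such guarantee for bidders who must also decide which item to compete for.

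In this paper we treat that market with any number of bidders and items, and with arbitrary independent priors over vectors of values.

\paragraph{Contributions.}
Let $\delta$ be the largest probability that a given bidder wants a given item. We prove three results.

First, every no-regret dynamics attains on average a $(1-e^{-\delta})/\delta$ fraction of the welfare of the best strategy profile, and Optimistic Hedge does so at rate $\tilde O(1/T)$ (Theorem~\ref{thm:welfare} and Corollary~\ref{cor:oh}). The ratio is tight. It equals $1-1/e$ at $\delta=1$ and tends to $1$ as $\delta\to0$, although each item has a single copy.

Second, we give uncoupled dynamics whose strategies converge geometrically in every market (Theorem~\ref{thm:main}). In each round after a short transient, the welfare guarantee holds and every type earns nearly an $e^{-\delta}$ fraction of its best-response utility. If the expected number of bidders who want each item is bounded, the transient is polylogarithmic in the size of the market.

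Third, an equilibrium error of order $\delta$ is unavoidable. For an absolute constant $c>0$, finding a $c\delta$-equilibrium is PPAD-hard (Theorem~\ref{thm:hard}). So unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, the best accuracy attainable in polynomial time, by learning or otherwise, is $\Theta(\delta)$. With $\delta$ inverse polynomial, hardness holds for two bidders. The earlier PPAD-hardness results for first-price auctions in~\cite{FGHLP,CP} use discrete bids together with subjective priors or a specially designed tie-breaking rule. Correlated priors are studied in~\cite{CCCPS}, and simultaneous second-price auctions in~\cite{CaiP}. Our construction has independent priors and continuous bids, and allows any tie-breaking rule.

The main idea behind convergence is that each bidder occasionally withdraws its bid, as though it had lost to a copy of itself. The logarithm of its utility then becomes an affine, monotone function of the strategy profile.

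Several ingredients come from earlier work. Withdrawal adapts the Poisson rounding of Dughmi, Roughgarden and Yan~\cite{DRY}, which Daskalakis and Syrgkanis~\cite{DS} applied to learning in auctions. The market that it simulates is a Poisson game~\cite{Myerson}, of the kind studied in the theory of competing auctions~\cite{PS}. Our contraction argument follows that of Cen, Wei and Chi~\cite{CWC} for zero-sum games. Deviations built from price distributions appear in~\cite{FFGL}. Efficiency under other notions of a large market is studied in~\cite{FILRS}, and its link to the convergence of optimistic learning in~\cite{AS}.

\section{Repeated Auction Model and Dynamics}

There are $n$ bidders and $m$ items. Bidder $i$ has a private \emph{type} $v_i\in[0,1]^m$. Types are independent across bidders, and their distributions are otherwise arbitrary. A type $v$ \emph{wants} item $j$ if $v_j>0$. It may abstain, or place one bid $b\in[0,v_j]$ on one item $j$ that it wants.

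Each item that receives a bid goes to a highest bidder, who pays its bid. Ties are broken by any rule, possibly random, that depends only on who bid what on that item. The \emph{price} of an item is its highest bid, or $0$ if there is none.

Fix a profile of randomized strategies. Let $U_i(v)$ be the expected utility of bidder $i$ when its type is $v$, and let $U_i^*(v)$ be the supremum of that utility over its deviations. The welfare $\SW$ is the expected total value of the winners, which is the sum of the expected utilities and prices. As in~\cite{SALS}, $\opt$ is the supremum of welfare over all strategy profiles. With complete information it is the weight of the best matching. With private types it is the most that a planner can achieve by prescribing the strategies.

\begin{defn}[Approximate equilibrium]
A profile is an $\eps$-equilibrium if $U_i(v)\ge U_i^*(v)-\eps$ for every bidder $i$ and each of its types $v$.
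\end{defn}

\begin{defn}[Granularity and load]
The granularity and the load of a market are
\[
\delta=\max_{i,j}\Pr[v_{ij}>0],\qquad
L=\max\Big\{1,\ \max_j\sum_i\Pr[v_{ij}>0]\Big\}\le n .
\]
We assume $\delta>0$ and write $\kappa=(1-e^{-\delta})/\delta$.
\end{defn}

Granularity is small when bidders are only occasionally present, or when their interests vary widely. The model also covers first-price position auctions with click rates $1,1-p,(1-p)^2,\ldots$. There, the expected number of clicks of a bid equals its chance of being highest when each rival is independently present with probability $p$. This multiplies the granularity by $p$.

\paragraph{Repeated play.}
In each round every bidder chooses a strategy. It then observes, for each item and bid, its probability of winning against the others' strategies. This is the expected-utility feedback of~\cite{SALS}. A bidder knows its own prior and no other.

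Our learners use finitely many lotteries over bids. For an integer $K$, the \emph{action} $(j,k)$ draws a bid on item $j$ uniformly from $[\frac{k-1}K,\frac kK]$. It is \emph{available} to type $v$ if $k/K<v_j$, so there are at most $d=mK$ actions. A \emph{profile} $x$ gives each type $v$ of each bidder $i$ a distribution $x_{i,v}$ over its available actions. A type with no available action abstains. The deviations in $U_i^*$ still range over all real bids.

For distribution functions $\Pi=(\Pi_1,\ldots,\Pi_m)$ on $[0,1]$, define
\[
\phi(v;\Pi)=\max_j\ \sup_{0\le b\le v_j}(v_j-b)\,\Pi_j(b).
\]
This is what a newcomer of type $v$ could earn against prices distributed as $\Pi$. The grid loses little of it:
\begin{equation}\label{eq:grid}
\phi(v;\Pi)\le\frac2K+\max_{(j,k)\text{ available}}\Big(v_j-\frac kK\Big)\Pi_j\Big(\frac{k-1}K\Big),
\end{equation}
where an empty maximum is $0$. To see this, given $b$ take $k=\lceil Kb\rceil+1$. Then $b\le(k-1)/K$ and $k/K<b+2/K$. If $(j,k)$ is unavailable, then $v_j-b<2/K$.

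\section{Fast Convergence of Welfare}

All our welfare bounds come from one inequality, which holds for arbitrary prices.

\begin{lemma}\label{lem:cover}
Let $\Pi_1,\ldots,\Pi_m$ be distribution functions on $[0,1]$ with means $P_1,\ldots,P_m$. Then
\[
\sum_i\E[\phi(v_i;\Pi)]+\sum_jP_j\ \ge\ \kappa\cdot\opt .
\]
The left side is also at least $1-1/e$ times the expected weight of the best matching.
\end{lemma}

\begin{proof}
Let each bidder select at most one item, by any randomized rule that depends on its own type. Let $p_{ij}(z)$ be the probability that $i$ selects $j$ and $v_{ij}>z$, and put $N_j(z)=\sum_ip_{ij}(z)$.

Fix $j$, and let $Q(w)=\min\{b:\Pi_j(b)\ge w\}$. For every type $v$ and $w\in(0,1]$, we have $\phi(v;\Pi)\ge(v_j-Q(w))\,w$. Arrange the values of the types that select $j$ in decreasing order, as a function $z(s)$ of their cumulative probability $s\in(0,N_j(0))$. Taking $w=e^{-s}$ gives
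\[
\sum_i\E\big[\phi(v_i;\Pi)\,\mathbf 1\{i\text{ selects }j\}\big]
\ge\int_0^{N_j(0)}\big(z(s)-Q(e^{-s})\big)e^{-s}\,ds
\ge\int_0^1\big(1-e^{-N_j(z)}\big)\,dz-P_j .
\]
Summing over $j$, the left side in the lemma is at least $\sum_j\int_0^1(1-e^{-N_j(z)})\,dz$.

Now take the selections made by any strategy profile. Its welfare is at most
\[
\sum_j\int_0^1\Big(1-\prod_i(1-p_{ij}(z))\Big)dz .
\]
By convexity, $e^{-p}\le1-\kappa p$ for $p\in[0,\delta]$. Hence
\[
1-e^{-N_j(z)}\ge1-\prod_i(1-\kappa p_{ij}(z))\ge\kappa\Big(1-\prod_i(1-p_{ij}(z))\Big),
\]
where the last step holds because the middle expression is concave in $\kappa\in[0,1]$ and vanishes at $0$. This proves the first claim.

For the second, let each bidder draw fresh types for its rivals and select its item in the resulting best matching, with ties resolved by a fixed rule. Then $N_j(z)$ is the probability that the best matching gives $j$ to a bidder of value above $z$. So $N_j(z)\le1$, and $1-e^{-N_j(z)}\ge(1-1/e)N_j(z)$.
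\end{proof}

For a sequence of profiles, let $r_i(T)$ be the expectation over $v_i$ of that type's regret against its best fixed available action.

\begin{theorem}\label{thm:welfare}
For any profiles $x^1,\ldots,x^T$,
\[
\frac1T\sum_{t=1}^T\SW(x^t)\ \ge\ \frac{1-e^{-\delta}}{\delta}\,\opt-\frac1T\sum_ir_i(T)-\frac{2n}K .
\]
\end{theorem}

\begin{proof}
Let $\Pi^t$ be the price distributions in round $t$, and $\bar\Pi$ their average. In round $t$, action $(j,k)$ earns at least $(v_j-\frac kK)\Pi_j^t(\frac{k-1}K)$. By~\eqref{eq:grid}, the average utility of bidder $i$ is at least $\E[\phi(v_i;\bar\Pi)]-2/K-r_i(T)/T$. Add the average prices and apply Lemma~\ref{lem:cover}.
\end{proof}

\begin{corollary}\label{cor:oh}
If $K=T\ge2$ and every type runs Optimistic Hedge with step size $1/(2n)$, then average welfare is at least $\kappa\cdot\opt-O(n^2\log(mT)/T)$.
\end{corollary}

This follows from the regret bound of~\cite{SALS}; details are in the supplement.

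\textbf{Remark:} The ratio $\kappa$ is tight. Let $m=n$, and let each bidder value every item at $1$ with probability $\delta$, and want nothing otherwise. Giving each bidder its own item shows that $\opt=n\delta$. From the uniform start, Hedge and Optimistic Hedge treat all items alike forever. Their welfare in every round is therefore $n(1-(1-\delta/n)^n)$, whose ratio to $\opt$ tends to $\kappa$. The same symmetry would account for the equal welfare of the two algorithms in the symmetric simulation of~\cite{SALS}.

\section{Fast Convergence of Strategies}

We now turn from averages to the strategies played in each round. We first change how a profile is carried out, and then give the learning rule.

\subsection{Withdrawing Bids}

Given a profile $x$, each bidder draws a \emph{tentative} bid according to $x$. Let $\nu_{ij}(b)$ be the probability, over bidder $i$'s type and its draw, that its tentative bid is on item $j$ and exceeds $b$. The bidder can compute this function on its own.

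\paragraph{Withdrawal rule.}
Bidder $i$ submits a tentative bid $b$ on item $j$ with probability $e^{-\nu_{ij}(b)}$, and otherwise abstains.

\medskip
Since $\nu_{ij}\le\delta$, a bid is withdrawn with probability at most $\delta$. Define
\[
M_{jk}(x)=\sum_i\E[x_{i,v_i}(j,k)],\qquad
\Lambda_{jk}(x)=\tfrac12M_{jk}(x)+\sum_{k'>k}M_{jk'}(x).
\]
Thus $\Lambda_{jk}(x)\in[0,L]$ is the value of $\sum_i\nu_{ij}$ at the midpoint $b_k=(k-\frac12)/K$. The map $\Lambda$ is linear.

\begin{lemma}\label{lem:withdraw}
Suppose that $x$ is played with withdrawal, and let $\Pi$ be the price distributions.
\begin{enumerate}
\item[(a)] We have $\Pi_j(b_k)=e^{-\Lambda_{jk}(x)}$. Any bid $b$ of bidder $i$ on item $j$ wins with probability $e^{\nu_{ij}(b)}\Pi_j(b)$.
\item[(b)] Every type satisfies $U_i^*(v)\le e^{\delta}\phi(v;\Pi)$.
\item[(c)] With withdrawal, action $(j,k)$ earns type $v$ at least $z_v(j,k):=(v_j-\frac kK)\,e^{-\Lambda_{jk}(x)}$.
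\end{enumerate}
\end{lemma}

\begin{proof}
The function $\nu_{ij}$ is continuous and piecewise linear, and vanishes at $1$. So $i$ submits a bid above $b$ on $j$ with probability
\[
\int_b^1-\nu_{ij}'(s)\,e^{-\nu_{ij}(s)}\,ds=1-e^{-\nu_{ij}(b)} .
\]
By independence, $\Pi_j(b)=\exp(-\sum_i\nu_{ij}(b))$. Bids have no atoms, so the winning probability is this product without bidder $i$'s factor. This gives (a), and (b) follows.

A tentative bid $b$ is submitted and wins with probability exactly $\Pi_j(b)$. As $\log\Pi_j$ is linear on each grid interval, Jensen's inequality gives (c).
\end{proof}

So $\log z_v(j,k)$ is a constant minus $\Lambda_{jk}(x)$. We next show that $\Lambda$ is monotone and Lipschitz. For an array $y$ indexed like a profile, write $\|y\|^2=\sum_i\E\|y_{i,v_i}\|_1^2$. Write $\dotp y\Gamma=\sum_i\E\sum_{j,k}y_{i,v_i}(j,k)\,\Gamma_{jk}$, where $\Gamma$ may also depend on the bidder and the type.

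\begin{lemma}\label{lem:mono}
If $y$ and $y'$ are differences of profiles, then
\[
\dotp y{\Lambda(y)}\ge0,\qquad
|\dotp y{\Lambda(y')}|\le L\|y\|\|y'\|,\qquad
\|\Lambda(y)\|_\infty\le\sqrt L\,\|y\| .
\]
\end{lemma}

\begin{proof}
Expanding the definition gives $\dotp y{\Lambda(y)}=\frac12\sum_j\big(\sum_kM_{jk}(y)\big)^2\ge0$.

Let $\sigma_j(y)=\sum_i\E\sum_k|y_{i,v_i}(j,k)|$. Only types that want $j$ contribute, and their total probability is at most $L$. By Cauchy--Schwarz,
\[
\sum_j\sigma_j(y)^2\le L\sum_i\E\sum_j\Big(\sum_k|y_{i,v_i}(j,k)|\Big)^2\le L\|y\|^2 .
\]
The other two claims follow from $|\Lambda_{jk}(y)|\le\sigma_j(y)$ and $|\dotp y{\Lambda(y')}|\le\sum_j\sigma_j(y)\sigma_j(y')$.
\end{proof}

\subsection{Logarithmic Optimistic Hedge}

Fix $\eps\in(0,1]$ and set
\[
K=\lceil4/\eps\rceil,\qquad \tau=\frac{\eps}{4\log d},\qquad \eta=\frac1{4L},\qquad \alpha=\eta\tau .
\]
For a forecast $\Gamma\in[0,L]^d$, let $\resp(\Gamma)$ be the profile in which type $v$ gives each available action $(j,k)$ a probability proportional to
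\[
\Big[\Big(v_j-\frac kK\Big)e^{-\Gamma_{jk}}\Big]^{1/\tau}.
\]
Start from $\bar\Lambda^1=\hat\Lambda^1=0$. In round $t=1,2,\ldots$, each bidder does the following.
\begin{enumerate}
\item Play its part of $x^t=\resp(\hat\Lambda^t)$, with withdrawal.
\item Recover $\Lambda^t=\Lambda(x^t)$ from its own winning probabilities, by Lemma~\ref{lem:withdraw}(a).
\item Set $\bar\Lambda^{t+1}=(1-\alpha)\bar\Lambda^t+\alpha\Lambda^t$ and $\hat\Lambda^{t+1}=(1-\alpha)\bar\Lambda^{t+1}+\alpha\Lambda^t$.
\end{enumerate}
This is Hedge with step size $\eta$ on the payoffs $\log z_v$, with old rounds discounted and the latest round entered twice. The bidders share only the parameters.

\begin{proposition}\label{prop:conv}
There is a vector $\Lambda^*\in[0,L]^d$ such that, for all $t\ge1$,
\[
\max\big\{\|\Lambda^t-\Lambda^*\|_\infty,\ \|\hat\Lambda^t-\Lambda^*\|_\infty\big\}
\le18L\sqrt{n/\tau}\;e^{-\alpha(t-1)/2}.
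\]
\end{proposition}

The proof is in the supplement. As in~\cite{SALS}, the change in payoffs between rounds is paid for by negative terms that measure the movement of the strategies. We can now state the main convergence result.

\begin{theorem}\label{thm:main}
In any market, if all bidders run Logarithmic Optimistic Hedge, then $x^t_{i,v}$ converges geometrically, uniformly over bidders and types. Moreover, there is
\[
T_0=O\Big(\frac L\eps\log^2\frac{2nm}\eps\Big)
\]
such that in every round $t\ge T_0$,
\begin{equation}\label{eq:main}
U_i(v)\ge e^{-\delta}\,U_i^*(v)-\eps\quad\text{for all }i,v,
\qquad\text{and}\qquad
\SW\ge\frac{1-e^{-\delta}}\delta\,\opt-n\eps .
\end{equation}
In particular, play in each such round is a $(\delta+\eps)$-equilibrium.
\end{theorem}

\begin{proof}
Each type's distribution in $\resp(\Gamma)$ is $(1/\tau)$-Lipschitz in $\Gamma$, from $\ell_\infty$ to $\ell_1$. So Proposition~\ref{prop:conv} gives geometric convergence to $\resp(\Lambda^*)$.

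Let $T_0=1+\lceil\frac2\alpha\log(576L\sqrt{n/\tau}/\eps)\rceil$. For $t\ge T_0$ the proposition gives $\|\hat\Lambda^t-\Lambda^t\|_\infty\le\eps/16$. We use only that this distance is at most $\eps/8$.

Fix a type $v$ that has an available action. Let $z$ be its vector from Lemma~\ref{lem:withdraw}(c), and let $\hat z$ be the same vector computed from $\hat\Lambda^t$. Its distribution is proportional to $\hat z^{1/\tau}$ and has entropy at most $\log d$. So the mean of $\log\hat z$ under it is at least $\log\max\hat z-\tau\log d$. By Jensen's inequality,
\[
U_i(v)\ge e^{-\eps/4-\tau\log d}\max z\ge\max z-\eps/2\ge\phi(v;\Pi^t)-\eps,
\]
where the last step uses~\eqref{eq:grid} and Lemma~\ref{lem:withdraw}(a). By~\eqref{eq:grid}, the bound $U_i(v)\ge\phi(v;\Pi^t)-\eps$ also holds for a type with no available action.

Lemma~\ref{lem:withdraw}(b) now gives the first part of~\eqref{eq:main}, and Lemma~\ref{lem:cover} gives the second.
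\end{proof}

\textbf{Remark:} No assumption on $\delta$ is needed. In every market each type secures a $1/e$ fraction of its best-response utility, up to $\eps$. In that guarantee $\delta$ may also be replaced by $\max_j\nu_{ij}(0)$, which is $1/m$ in the symmetric game of~\cite{SALS}.

Since $\Lambda^t$ is determined by the price distributions, public sale prices are enough feedback.

\begin{corollary}\label{cor:samples}
Let each round consist of $B$ auctions with fresh types, of which bidders see only the prices. For some $B=\mathrm{poly}(n,e^L,1/\eps,\log(mT/\beta))$, the algorithm run on empirical price distributions satisfies~\eqref{eq:main} in all rounds $T_0\le t\le T$, with probability at least $1-\beta$.
\end{corollary}

\section{Limits to Convergence}

For finitely supported priors given as lists, Theorem~\ref{thm:main} computes a $(\delta+\eps)$-equilibrium in time polynomial in the input size and $1/\eps$. Polynomially many bits of precision suffice, because each round has a polynomially bounded Lipschitz constant. One might hope that a better algorithm removes the term $\delta$. The next theorem rules this out.

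\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that the following hold under every tie-breaking rule.
\begin{enumerate}
\item[(a)] For every fixed rational $\delta\in(0,1]$, finding a $c\delta$-equilibrium is PPAD-hard in markets of granularity at most $\delta$ and load $1$. This holds even if each type wants at most two items and each item is wanted by at most two bidders.
\item[(b)] Finding a $(c/m)$-equilibrium is PPAD-hard in markets with two bidders and granularity at most $1/m$.
\end{enumerate}
The reduction reads only the probability with which each type bids on each item.
\end{theorem}

Competition normally spreads in one direction: crowding on one item pushes bidders onto others and crowds them too. A hard instance needs an effect of the opposite sign, and private information supplies it. When a bidder's high type enters an auction, it drives a rival away, and this \emph{helps} the same bidder's low type. The supplement turns this effect into a negation gate and builds circuits from it.

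\section{Discussion}

For simultaneous first-price auctions with one bid per bidder, granularity determines both the worst-case efficiency of no-regret play and, up to a constant, how close efficient learning can come to equilibrium. Our results are specific to this family of games, and they leave several questions open.

\textbf{The unmodified algorithm:} Corollary~\ref{cor:oh} applies to Optimistic Hedge as it stands, but Theorem~\ref{thm:main} adds logarithms, discounting and withdrawal. We have not proved that the strategies of the unmodified algorithm converge. Our dynamics also tolerate average regret of order $\delta$. By Theorem~\ref{thm:hard}, this is unavoidable for efficient dynamics that come to rest in polynomial time, unless $\mathrm{PPAD}\subseteq\mathrm{FP}$.

\textbf{The sharp constant:} We have not optimized $c$. What is the exact threshold between $c\delta$ and $\delta$?

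\textbf{Several bids per bidder:} The hardness result extends to unrestricted bidding with reserve prices, as shown at the end of the supplement. Does convergence extend as well?

\newpage
\appendix
\begin{center}
\bf\Large Supplementary material
\end{center}

\section{Proof of Corollary~\ref{cor:oh}}

We use Proposition~7 of~\cite{SALS}. Optimistic Hedge on at most $d$ actions, with step size $\eta$ and utility vectors $u^t$, has regret at most
\[
\frac{\log d}\eta+\eta\sum_{t=1}^T\|u^t-u^{t-1}\|_\infty^2-\frac1{4\eta}\sum_{t=2}^T\|x^t-x^{t-1}\|_1^2,
\]
where $u^0=0$. Apply this to every type, take expectations, and sum over bidders.

Utilities lie in $[0,1]$. So for $t\ge2$, the change in any type's utility vector is at most $\sum_i\E\|x^t_{i,v_i}-x^{t-1}_{i,v_i}\|_1$. The square of this is at most $n\sum_i\E\|x^t_{i,v_i}-x^{t-1}_{i,v_i}\|_1^2$. With $\eta=1/(2n)$ we have $\eta n^2=1/(4\eta)$, so the terms with $t\ge2$ have a nonpositive sum. Hence $\sum_ir_i(T)\le2n^2\log d+\frac12$, and Theorem~\ref{thm:welfare} finishes the proof. \qed

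\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

The map $\Gamma\mapsto\Lambda(\resp(\Gamma))$ is continuous from $[0,L]^d$ to itself. By Brouwer's theorem it has a fixed point $\Lambda^*$. Put $x^*=\resp(\Lambda^*)$ and $y^t=\resp(\bar\Lambda^t)$, and define
\[
D(x,y)=\sum_i\E\,\mathrm{KL}(x_{i,v_i}\|y_{i,v_i}),\qquad
a_t=\|y^{t+1}-x^t\|,\qquad b_t=\|x^t-y^t\| .
\]
Pinsker's inequality gives $D(x,y)\ge\frac12\|x-y\|^2$. All forecasts lie in $[0,L]^d$, so every divergence below is at most $2nL/\tau$.

Let $t\ge2$. For each type, up to additive terms that do not depend on the action, the update rule gives
\begin{align}
\log y^{t+1}-(1-\alpha)\log y^t-\alpha\log x^*&=-\eta(\Lambda^t-\Lambda^*),\label{eq:id1}\\
\log y^{t+1}-\log x^t&=-\eta(\Lambda^t-\Lambda^{t-1}).\label{eq:id2}
\end{align}
Take the inner product of~\eqref{eq:id1} with $x^t-x^*$. The right side is nonpositive by Lemma~\ref{lem:mono}. Writing the left side in terms of divergences yields
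\begin{equation}\label{eq:step1}
D(x^*,y^{t+1})\le(1-\alpha)D(x^*,y^t)+D(x^t,y^{t+1})-(1-\alpha)D(x^t,y^t)-\alpha D(x^t,x^*).
\end{equation}
Next take the inner product of~\eqref{eq:id2} with $y^{t+1}-x^t$. Since $\|x^t-x^{t-1}\|\le b_t+a_{t-1}$ and $\eta L=\frac14$, Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:step2}
D(x^t,y^{t+1})+D(y^{t+1},x^t)\le\tfrac14a_t(b_t+a_{t-1})\le\tfrac14a_t^2+\tfrac18b_t^2+\tfrac18a_{t-1}^2 .
\end{equation}
We have $\alpha\le\frac14$, $D(y^{t+1},x^t)\ge\frac12a_t^2$ and $(1-\alpha)D(x^t,y^t)\ge\frac14b_t^2$. Combining~\eqref{eq:step1} and~\eqref{eq:step2}, the potential $V_t=D(x^*,y^{t+1})+\frac14a_t^2$ satisfies
\[
V_t\le(1-\alpha)D(x^*,y^t)+\tfrac18a_{t-1}^2\le(1-\alpha)V_{t-1}.
\]
Also $V_1\le2nL/\tau+n\le3nL/\tau$.

Put $C=6L\sqrt{n/\tau}$ and $\lambda=1-\alpha/2$. Since $\|x^t-x^*\|\le a_t+\|y^{t+1}-x^*\|\le(2+\sqrt2)\sqrt{V_t}$, Lemma~\ref{lem:mono} gives, for $t\ge1$,
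\begin{equation}\label{eq:step3}
\|\Lambda^t-\Lambda^*\|_\infty\le(2+\sqrt2)\sqrt{LV_t}\le C\lambda^{t-1}.
\end{equation}
By induction, $\|\bar\Lambda^t-\Lambda^*\|_\infty\le2C\lambda^{t-1}$. The base case is $L\le2C$, and the step uses $2(1-\alpha)+\alpha=2\lambda$.

For $t\ge2$, the forecast $\hat\Lambda^t$ is a convex combination of $\bar\Lambda^t$ and $\Lambda^{t-1}$. Therefore $\|\hat\Lambda^t-\Lambda^*\|_\infty\le2C\lambda^{t-2}\le3C\lambda^{t-1}$. The final bound also holds for $t=1$. Since $\lambda\le e^{-\alpha/2}$, the proposition follows. \qed

\section{Proof of Corollary~\ref{cor:samples}}

Bidders estimate $\Pi_j(b_k)$ by its empirical frequency, clipped to $[e^{-L},1]$, and use the negative logarithm in place of $\Lambda^t_{jk}$. They all obtain the same estimates.

Let $\xi=\eps^2\tau/(10^5nL)$ and $B=\lceil e^{2L}\xi^{-2}\log(2dT/\beta)\rceil$. The logarithm is $e^L$-Lipschitz on $[e^{-L},1]$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all estimates in the first $T$ rounds are within $\xi$ of the true $\Lambda^t_{jk}$.

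On this event, the right sides of~\eqref{eq:step1} and~\eqref{eq:step2} grow by at most $2n\eta\xi$ and $4n\eta\xi$. So
\[
V_t\le(1-\alpha)^{t-1}V_1+6n\xi/\tau .
\]
The final bound in~\eqref{eq:step3} then grows by at most $E=(2+\sqrt2)\sqrt{6nL\xi/\tau}$, and the bound on $\hat\Lambda^t$ by at most $E+\xi$. As $2E+\xi\le\eps/16$, we have $\|\hat\Lambda^t-\Lambda^t\|_\infty\le\eps/8$ for $T_0\le t\le T$. This is all that the proof of~\eqref{eq:main} uses. \qed

\section{Proof of Theorem~\ref{thm:hard}}

\subsection{Threshold Networks}

We reduce from \textsc{Pure-Circuit}, which is PPAD-complete~\cite{DFHM}. An instance has variables, each of which is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ that satisfy all gates. There are two kinds of gate.
\begin{itemize}
\item \textsc{Nor} has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
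\item \textsc{Purify} has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
We may assume that each variable is used as an input at most once. Otherwise we feed it to a tree of \textsc{Purify} gates and use the leaves. The leaves copy any value in $\{0,1\}$, so a solution of the new instance restricts to a solution of the old one.

A \emph{threshold network} is a directed graph with in-degrees and out-degrees at most $2$, and a threshold $\theta_e\in\{\frac13,\frac12,\frac23\}$ on each arc. Given numbers $w_e\in[0,1]$, let $q_g$ be their sum over the arcs entering vertex $g$. The numbers \emph{solve} the network if, for each vertex $g$ and each arc $e$ leaving it,
\begin{equation}\label{eq:net}
q_g\le\theta_e-0.1\ \Longrightarrow\ w_e\ge0.9,\qquad\qquad
q_g\ge\theta_e+0.1\ \Longrightarrow\ w_e\le0.1 .
\end{equation}

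Represent each variable by an arc. A \textsc{Nor} gate becomes a vertex whose outgoing arc has threshold $\frac12$. A \textsc{Purify} gate becomes two vertices joined by an arc of threshold $\frac12$. Its input enters the first, and its outputs leave the second with thresholds $\frac13$ and $\frac23$. The arc of an unused variable ends at a new vertex.

Read $w_e\le0.1$ as $0$, read $w_e\ge0.9$ as $1$, and read anything else as $\bot$. Then~\eqref{eq:net} gives the conditions on \textsc{Nor}. It also shows that \textsc{Purify} copies an input in $\{0,1\}$, by negating it twice. Finally, every number is at distance at least $\frac16$ from one of $\frac13$ and $\frac23$, so one output of each \textsc{Purify} gate lies in $\{0,1\}$. Solving threshold networks is therefore PPAD-hard.

\subsection{The Market}

Let $\gamma\le1/100$ be a sufficiently small rational constant, and put $\rho=\gamma\delta$ and $\eps=\gamma\rho$. Thus $c=\gamma^2$. All constants in $O(\cdot)$ below are absolute.

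For each vertex $g$ there are bidders $A_g,B_g$ and items $g,g'$. For each arc $e$ there are items $e_1,e_2$. The table lists the types created for each vertex $g$, and for each arc $e$ from $g$ to $h$. A type of \emph{mass} $s$ has probability $\rho s$. With its remaining probability, a bidder wants nothing.

\begin{center}
\begin{tabular}{llcl}
\hline
Bidder & Type & Mass & Positive values\\
\hline
$A_g$ & fixed & $3$ & $1$ for $g$\\
$A_g$ & balancer & $5$ & $1$ for $g$, and $1-3\rho$ for $g'$\\
$B_g$ & fixed & $10$ & $1/2$ for $g$\\
\hline
$B_g$ & first relay & $4$ & $1/2$ for $g$ and for $e_1$\\
$A_g$ & fixed & $10$ & $1$ for $e_1$\\
$A_g$ & second relay & $4$ & $1$ for $e_1$ and for $e_2$\\
$B_h$ & fixed & $10$ & $1$ for $e_2$\\
$B_h$ & switch & $1$ & $1-\rho\theta_e/2$ for $e_2$, and $1$ for $h$\\
\hline
\end{tabular}
\end{center}

Each bidder has total mass at most $40$, of which at most $20$ wants any one item. So the priors are valid, the granularity is at most $\delta$, and the load is $1$.

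Fix an $\eps$-equilibrium. Let $w_e$ be the probability that the switch of arc $e$ bids on $h$. We will prove~\eqref{eq:net}. Every listed type can earn at least $1/4$ by bidding $0$, so it abstains with probability at most $4\eps$.

\subsection{A Single Contested Item}

Every item other than the items $g'$ is wanted by two bidders, a \emph{challenger} and a \emph{holder}. The challenger's types value it at $a$. The holder has \emph{low} types, which value it within $\rho$ of $\ell$, and possibly \emph{high} types, which value it at $2\ell$. Let $p$, $r$ and $q$ be the masses of challenger, low and high types that bid on it in equilibrium.

\begin{center}
\begin{tabular}{cllccl}
\hline
Item & Challenger & Holder & $a$ & $\ell$ & Masses\\
\hline
$g$ & $A_g$ & $B_g$ & $1$ & $1/2$ & $q=q_g\le2\le p\le8$\\
$e_1$ & $B_g$ & $A_g$ & $1/2$ & $1$ & $q=0$, \ $p\le4$\\
$e_2$ & $A_g$ & $B_h$ & $1$ & $1$ & $q=0$, \ $p\le4$\\
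\hline
\end{tabular}
\end{center}

In every case $r\ge9$, and so
\begin{equation}\label{eq:regime}
\frac q{2\ell}\le\frac pa\le\frac r\ell-1 .
\end{equation}
Define the \emph{cost} of the item to a type as $(v-u)/\rho$. Here $v$ is the type's value for the item, and $u$ is the supremum of its utility over bids on the item.

At scale $\rho$ the auction is close to a two-player all-pay auction, whose exact equilibria are classical~\cite{AL}. We need a statement about approximate equilibria, which we prove directly.

\begin{lemma}\label{lem:duel}
Up to an error $O(\sqrt\gamma)$, the cost to a low type is $\ell p$, and the cost to a challenger type or a high type is $\ell p+aq/2$.
\end{lemma}

\begin{proof}
Measure bids in units of $\rho$. Let $\mu_0,\mu_1,\mu_2$ be the measures of the bids of challenger, low and high types, with total masses $p,r,q$. Let $\rho Y(b)$ be the probability that the challenger loses with bid $b$, and let $\rho Z(b)$ be the same for the holder. Of any two opposing bids exactly one loses, so
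\begin{equation}\label{eq:pairs}
\int Y\,d\mu_0+\int Z\,d(\mu_1+\mu_2)=p(q+r).
\end{equation}
Define
\[
C_0=\inf_{b\ge0}\,(aY(b)+b),\qquad
C_1=\inf_{b\ge0}\,(\ell Z(b)+b),\qquad
C_2=\inf_{b\ge0}\,(2\ell Z(b)+b).
\]

\paragraph{Linearization.}
Suppose that a type of value $v$ bids $b$ and loses with probability $\rho y$, where $y\le20$. Its value minus its utility, divided by $\rho$, is $vy+b-\rho by$. This quantity is at least $b/2$, and is at most $20$ at $b=0$. It differs by at most $20\rho(1+b)$ from the corresponding expression inside the infima above. Hence the three costs are within $O(\gamma)$ of $C_0,C_1,C_2$.

In equilibrium, the excess of this quantity over the cost, integrated over the type's bids on the item, is at most $\eps/\rho=\gamma$ times the type's mass. In particular $\int b\,d\mu_k=O(1)$ for each $k$, so the linearized excesses integrate to $O(\gamma)$ as well. Divide them by $a$, $\ell$ and $2\ell$ respectively, add, and use~\eqref{eq:pairs}:
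\begin{equation}\label{eq:sum}
p(q+r)+\frac1a\int b\,d\mu_0+\frac1\ell\int b\,d\mu_1+\frac1{2\ell}\int b\,d\mu_2
\le\frac{pC_0}a+\frac{rC_1}\ell+\frac{qC_2}{2\ell}+O(\gamma).
\end{equation}

\paragraph{The holder's bids.}
List the holder's bids in decreasing order as $\beta(s)$, for $0<s<q+r$. A challenger who bids just above $\beta(s)$ loses to mass at most $s$. So $\beta(s)\ge(C_0-as)_+$.

Let $\omega(s)=1/(2\ell)$ for $s\le q$, and $\omega(s)=1/\ell$ for $s>q$. We have $\int b\,d\mu_2\le\int_0^q\beta$ and $C_0\le a(q+r)$. Therefore
\[
\frac1\ell\int b\,d\mu_1+\frac1{2\ell}\int b\,d\mu_2-\frac{pC_0}a\ge f(C_0),
\qquad\text{where}\quad
f(C)=\int_0^\infty\omega(s)(C-as)_+\,ds-\frac{pC}a .
\]
Here $f'(C)=\int_0^{C/a}\omega-p/a$, so $f$ is $1/(2a\ell)$-strongly convex on $[0,\infty)$. By~\eqref{eq:regime}, $f'$ vanishes at $C^*=\ell p+aq/2$. Evaluating $f(C^*)$ gives
\begin{equation}\label{eq:holder}
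f(C_0)\ge\frac{(C_0-C^*)^2}{4a\ell}-\frac{\ell p^2}{2a}-\frac{pq}2+\frac{aq^2}{8\ell}.
\end{equation}

\paragraph{The challenger's bids.}
Put $\Delta=C_2-C_1$, which lies in $[0,\ell p]$ because $0\le Z\le p$. By the same reasoning as before, the challenger's bid at position $s\in(0,p)$ is at least
\[
\max\{C_1-\ell s,\ C_2-2\ell s\}=C_1-\ell s+(\Delta-\ell s)_+ .
\]
Integrating,
\begin{equation}\label{eq:chall}
\frac1a\int b\,d\mu_0\ge\frac{pC_1}a-\frac{\ell p^2}{2a}+\frac{\Delta^2}{2a\ell}.
\end{equation}

Substitute~\eqref{eq:holder} and~\eqref{eq:chall} into~\eqref{eq:sum}, and complete the square in $\Delta$. The constant terms cancel, leaving
\[
\frac{(C_0-C^*)^2}{4a\ell}+\frac{(\Delta-aq/2)^2}{2a\ell}
+\Big(\frac q{2\ell}+\frac r\ell-\frac pa\Big)(\ell p-C_1)\le O(\gamma).
\]
The last coefficient is at least $1$ by~\eqref{eq:regime}, and $C_1\le\ell Z(0)\le\ell p$. So all three terms are nonnegative, and each is $O(\gamma)$. The lemma follows.
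\end{proof}

\subsection{Completing the Reduction}

Write $\approx$ for equality up to $O(\sqrt\gamma)$. We use one observation repeatedly. Suppose that a type's best utilities on its two items differ by more than $\rho\sqrt\gamma$. Then it bids on the worse item with probability at most $\eps/(\rho\sqrt\gamma)=\sqrt\gamma$, and so it bids on the better item with probability $\approx1$.

\paragraph{The balancer.}
Its best utility on $g'$ is $1-3\rho$. By Lemma~\ref{lem:duel}, its cost on $g$ is $\approx(p+q_g)/2$. If this cost exceeded $3+\sqrt\gamma$, then $p\approx3$ and the cost would be at most $5/2+O(\sqrt\gamma)$. If it were below $3-\sqrt\gamma$, then $p\approx8$ and the cost would be at least $4-O(\sqrt\gamma)$. Both are contradictions for small $\gamma$. Hence $(p+q_g)/2\approx3$.

So, for every vertex $g$, item $g$ costs $\approx3$ to high types and $\approx3-q_g/2$ to low types. Note that $3-q_g/2\in[2,3]$.

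\paragraph{The relays.}
Let $e$ be an arc from $g$ to $h$. Let $p_1$ and $p_2$ be the challenger masses on $e_1$ and $e_2$.

The first relay has equal values for $g$ and $e_1$, which cost it $\approx3-q_g/2$ and $\approx p_1$. If $e_1$ cost more than $g$ by over $\sqrt\gamma$, then $p_1\approx0$. If it cost less by over $\sqrt\gamma$, then $p_1\approx4$. Both are contradictions, so $p_1\approx3-q_g/2$.

The second relay has equal values for $e_1$ and $e_2$, which cost it $\approx p_1$ and $\approx p_2$. The same argument gives $p_2\approx3-q_g/2$.

\paragraph{The switch.}
It is a low type on $e_2$ and a high type on $h$. Up to $O(\rho\sqrt\gamma)$, its best utilities on these two items are
\[
1-\rho\Big(3+\frac{\theta_e-q_g}2\Big)\qquad\text{and}\qquad1-3\rho .
\]
For small $\gamma$, it follows that $w_e\approx1$ when $q_g\le\theta_e-0.05$, and $w_e\approx0$ when $q_g\ge\theta_e+0.05$. This proves~\eqref{eq:net}, even if each $w_e$ is read with a small constant error. Part (a) follows.

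\paragraph{Two bidders.}
For part (b), take $\delta=1/m$. Merge all the bidders $A_g$ into one bidder and all the bidders $B_g$ into another, keeping every listed type and its probability. There are at most $m$ vertices, so each merged bidder has total probability at most $40m\rho=40\gamma\le1$. Each contested item is still wanted by the same types of two distinct bidders. The analysis above therefore applies unchanged. \qed

\medskip
\textbf{Remark:} Hardness persists if unit-demand bidders may bid on all the items they want, provided that items have a reserve price. Add $2$ to every positive value and set a reserve of $2$ on every item. A type that bids on two items wins both with probability at least $1-40\rho$, and then has utility at most $-1$. For small $\gamma$ such an action has expected utility at most $-1/2$, so it has probability at most $2\eps$ in an $\eps$-equilibrium. Replacing it by abstention lowers no utility and raises each best-response utility by at most $\eps$. After subtracting $2$ from all bids, the result is a $2\eps$-equilibrium of the market above.

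\end{document}
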